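\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ground}{\mathsf{Ground}}
\newcommand{\scp}{\mathsf{sc}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\dep}{\mathsf{depth}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\la}{\leftarrow}

\title{Deciding Finite Groundability for ASP with Functions:\\
A Depth Gap for Flat Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ground-and-solve systems for answer set programming (ASP) need a finite
grounding, which programs with function symbols may lack. Gerlach, Carral, and
Hecher gave a procedure that finds one whenever one exists, but it relies on an
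oracle for an undecidable problem. We remove the oracle for \emph{flat} normal
programs. Flatness restricts the shape of atoms and permits comparisons only
between non-branching terms. It allows function symbols of any arity,
unstratified negation, recursion that both builds and decomposes terms, and
rules that relate all pairs of terms. Our main result is a gap theorem: from a
flat program one can compute a number $d$ such that either grounding up to term
depth $d$ preserves the answer sets, or no finite ground program does. For flat
programs, we show that inconsistency, forbiddenness of atoms, frugality,
non-proliferation, and the existence of a finite valid grounding are all
co\textsc{N2ExpTime}-complete, and co\textsc{NExpTime}-complete for bounded
arities. Allowing one inequality between branching terms, or disjunctive heads,
makes all five problems undecidable.
\end{abstract}

%======================================================================
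\section{Introduction}

Answer set programming (ASP) describes the solutions of a problem by rules with
default negation. Most systems first replace a program by a finite ground
program and then search for the answer sets of the latter. Function symbols are
the natural way to model time, lists, and trees, but they can make the first
step diverge. Users therefore put a bound on the depth of terms by hand, with no
guarantee that the bound keeps all solutions.

Gerlach, Carral, and Hecher~\cite{GCH} identified when a bound exists: the
program must be \emph{frugal} (all answer sets are finite) and
\emph{non-proliferous} (there are finitely many finite answer sets). Their
procedure \textsf{GroundNotForbidden} grounds every such program by skipping
\emph{forbidden} atoms, which occur in no answer set. However, they also showed
that frugality is $\Pi^1_1$-complete, that non-proliferation is
$\Sigma^0_2$-complete, and that forbiddenness is undecidable. Their computable
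variant thus rests on an incomplete test. We ask for which programs one can
decide whether a finite grounding exists, and compute it if it does.

\begin{example}\label{ex:river}
The river crossing puzzle of~\cite{GCH} generates time points
$0,s(0),s(s(0)),\ldots$ and rules out plans that visit a situation twice:
\begin{align*}
\pr{change}(N,N') &\la \pr{position}(X,B,N),\ \pr{position}(X,C,N'),\
  \pr{opposite}(B,C),\ N\neq N'.\\
&\la \pr{position}(X,B,N),\ \pr{position}(X,B,N'),\ N\neq N',\
  \neg\pr{change}(N,N').
\end{align*}
Without a step bound, the program still has a finite grounding, since there are
finitely many situations. This is due to the constraint and cannot be seen from
the positive part of the program.
\end{example}

\begin{example}\label{ex:intruder}
The following rules describe an intruder who may encrypt known messages and who
decrypts whenever the key is known.
\begin{align*}
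\pr{knows}(\pr{enc}(X,Y)) &\la \pr{knows}(X),\ \pr{knows}(Y),\
  \neg\pr{skip}(\pr{enc}(X,Y)).\\
\pr{skip}(\pr{enc}(X,Y)) &\la \pr{knows}(X),\ \pr{knows}(Y),\
  \neg\pr{knows}(\pr{enc}(X,Y)).\\
\pr{knows}(X) &\la \pr{knows}(\pr{enc}(X,Y)),\ \pr{knows}(Y).
\end{align*}
Whether a finite grounding exists depends on the facts and constraints that we
add.
\end{example}

In both examples the rules connect any two relevant terms, so the ground
programs are far from tree-shaped. Both belong to the class of \emph{flat}
programs, for which we answer the above question.

\paragraph{Related Work.}
Finitely ground programs~\cite{CCIL} and the syntactic termination criteria that
followed them (see~\cite{CGST}) give sufficient conditions for a finite
grounding. Finitary programs~\cite{Bonatti,BB} support query answering by
limiting recursion and odd cycles. FDNC and bidirectional
programs~\cite{FDNC,BD} are decidable although their answer sets may be
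infinite, and so are guarded existential rules with stable negation~\cite{GHKL}.
For guarded rules without negation, termination of the semi-oblivious chase is
decidable too~\cite{CGP}. These last results rely on tree-shaped models.

Our class takes its name and its shape from flat first-order
clauses~\cite{CC,SV}, which are close to set constraints with
projections~\cite{CP}. Satisfiability is \textsc{NExpTime}-complete for both
formalisms. Neither requires atoms to have well-founded support, which is the
main difficulty here. We borrow three ideas: keeping a few special elements and
rewiring witnesses, as for two-variable logic~\cite{GKV}; shortening shared
terms along their main paths~\cite{Charatonik}; and certifying well-foundedness
on trees with breakpoints~\cite{MH,Vardi}. We are not aware of an earlier
decision procedure for frugality, non-proliferation, or finite groundability on
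a class of programs that covers either example.

\paragraph{Contributions.}
Unless stated otherwise, programs are normal and include their facts.
\begin{itemize}
\item In Sections~\ref{sec:flat} and~\ref{sec:gap}, we introduce flat programs
  and prove a gap theorem for the depth of their answer sets. It yields one
  computable grounding that is valid whenever any finite grounding is.
\item In Section~\ref{sec:complexity}, we determine the exact complexity of
  consistency, forbiddenness, frugality, non-proliferation, and finite
  groundability for flat programs. In particular, \textsf{GroundNotForbidden}
  becomes an algorithm on this class.
\item In Section~\ref{sec:limits}, we show that all of these problems become
  undecidable with a single inequality between branching terms, and also with
  disjunction.
\end{itemize}

%======================================================================
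\section{Preliminaries}\label{sec:prelim}

\paragraph{Terms.}
Ground terms are built from the constants and function symbols of the program at
hand, which has at least one constant. A \emph{node} is a ground term that is
not a constant. The \emph{scope} $\scp(e)$ of a node or ground atom $e$ is the
set of its arguments that are nodes. A \emph{word} is a constant, or a node
whose scope is empty or consists of one word. Numbers $s^i(0)$ and lists of
constants are words. Constants have depth $0$, and a node is one deeper than its
deepest argument. The depth of a set of atoms is the supremum of the depths of
its terms. A set of atoms is finite iff its depth is finite.

\paragraph{Programs and Answer Sets.}
A \emph{program} $P$ is a finite set of rules $H\la B$, where $H$ is an atom or
empty, and $B$ consists of atoms, negated atoms, and inequalities between
variables. Rules are \emph{safe}: each variable occurs in a positive body atom.
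Each variable is declared to be a \emph{data variable}, a \emph{word variable},
or a \emph{term variable}, and ranges over constants, words, or all ground
terms, respectively. In an ordinary program, a variable that the positive body
confines to constants or to words can be declared accordingly without changing
the answer sets. The \emph{ground rules} in $\Ground(P)$ result from the
substitutions that respect the ranges and the inequalities. We regard the
substitution as part of the ground rule.

A model $I$ of $\Ground(P)$ is an \emph{answer set} if there is an injective map
$\varphi\colon I\to\mathbb N$ such that each $\alpha\in I$ is the head of a
ground rule $r_\alpha$ whose negated atoms are not in $I$ and whose positive
body atoms $\beta$ are in $I$ and satisfy $\varphi(\beta)<\varphi(\alpha)$.
Injectivity is no restriction, as every atom has a finite derivation. We assume
that each answer set comes with a choice of $\varphi$ and of the rules
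$r_\alpha$. We call $\varphi(\alpha)$ the \emph{time} of $\alpha$, and say that
$\alpha$ is \emph{before} $t$ if $\varphi(\alpha)<t$. A program is
\emph{consistent} if it has an answer set.

\paragraph{Recap: Finite Groundings.}
A \emph{valid grounding} of $P$ is a ground program with the same answer sets as
$P$. Obtain $\Ground_n(P)$ from $\Ground(P)$ by deleting the rules whose
positive body has depth greater than $n$, and then turning the rules whose head
has depth greater than $n$ into constraints. By safety, $\Ground_n(P)$ is finite
and computable. Its answer sets are exactly the answer sets of $P$ of depth at
most $n$. Hence $P$ has a finite valid grounding iff the depths of its answer
sets have a finite bound, that is, iff $P$ is frugal and non-proliferous.

%======================================================================
\section{Flat Programs and Their Groundings}\label{sec:flat}

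\begin{definition}\label{def:flat}
Consider a rule, and let $V$ be the set of its word and term variables. The rule
is \emph{flat} if each of its atoms has one of the following forms:
\begin{enumerate}[label=(F\arabic*)]
\item it has no function symbol, and contains at most one variable of $V$ or all
  of them;
\item it has exactly one argument $f(t_1,\ldots,t_k)$, where the $t_i$ are
  variables or constants and include all of $V$, and its other arguments are
  constants or data variables;
\end{enumerate}
and if, in addition,
\begin{enumerate}[label=(F\arabic*),resume]
\item no term variable occurs in an inequality, or twice in the head.
\end{enumerate}
A program is \emph{flat} if all of its rules are.
\end{definition}

Condition (F3) is no restriction if all function symbols are unary, since then
all terms are words. Example~\ref{ex:intruder} is flat with term variables. The
whole river crossing encoding of~\cite{GCH} is flat once we drop the step bound
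and write $s(N)$ for $N+1$ and $\neq$ for $<$. Time points are then word
variables, and all other variables are data variables. Atoms such as $r(Y,f(Y))$
or $p(s(X),Y)$ are not flat if $X,Y\in V$.

Fix a flat program $P$ of size $|P|$. Let $a\geq1$ bound the arities of its
predicates and function symbols, and put $m=(2|P|)^{a+1}$. So $m$ is exponential
in general and polynomial for fixed $a$.

\begin{theorem}\label{thm:gap}
From a flat program $P$ one can compute a number $d\leq 2^{m^{O(1)}}$ with the
following properties.
\begin{enumerate}
\item If $P$ has an answer set of depth greater than $d$, then the depths of its
  answer sets have no finite bound.
\item If $P$ has a finite answer set of depth greater than $d$, then it has
  finite answer sets of arbitrarily large depth.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:grounding}
A flat program $P$ has a finite valid grounding iff $\Ground_d(P)$ is a valid
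grounding of $P$.
\end{corollary}

We prove Theorem~\ref{thm:gap} in Section~\ref{sec:gap}. The rest of this
section describes the ground rules of $P$.

\subsection{Cells}

A \emph{cell} is a set of at most $m$ nodes, its \emph{members}. The
\emph{outputs} of a cell $U$ are the nodes with scope $U$. A ground atom is
\emph{global} if its scope is empty, an \emph{atom of the node} $x$ if its scope
is $\{x\}$, and an \emph{inner atom} of $U$ if its scope is $U$ and $|U|\geq2$.
There are at most $m$ global atoms, $m$ atoms of each node, and $m$ inner atoms
and $m$ outputs of each cell. Let $\At(U)$ consist of the global atoms, the
inner atoms of $U$, and the atoms of the members and outputs of $U$.

A ground rule is \emph{located} at the cell formed by the nodes that are values
of its variables. By (F1) and (F2), all atoms of a ground rule located at $U$
are in $\At(U)$.

Consider an answer set $I$. A node is \emph{active} if one of its atoms is true.
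For a true atom $\alpha$ of $x$, the rule $r_\alpha$ is located either at
$\scp(x)$ or at a cell that contains $x$. We say that $\alpha$ is \emph{born} in
the first case and \emph{served} at that cell in the second. The \emph{type} of
$x$ records whether $x$ is a word, and lists the true atoms of $x$ by increasing
time, with $x$ replaced by a placeholder. There are at most $M/m$ types, where
$M=2m(m+1)^m$.

\begin{lemma}\label{lem:safe}
If a node $x$ occurs in $\alpha\in I$, then $\alpha$ is an atom of $x$, or $x$
has an atom before $\varphi(\alpha)$.
\end{lemma}
\begin{proof}
Use induction on $\varphi(\alpha)$. If $x$ is the value of the functional
argument in the head of $r_\alpha$, then $\alpha$ is an atom of $x$ by (F2).
Otherwise $x$ occurs in the value of a variable, and by safety in an earlier
atom.
\end{proof}

In particular, each member of the location of $r_\alpha$ has an atom before
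$\varphi(\alpha)$. If $\alpha$ is an atom of $z$, the same holds for each member
of $\scp(z)$. Also, the depth of $I$ is the supremum of the depths of its active
nodes.

\subsection{Folds}

A \emph{fold} is a surjection $\pi\colon U'\to U$ between cells that maps words
to words, maps other nodes to non-words, and is injective on words. We extend
$\pi$ to the outputs of $U'$, then to $\At(U')$, and then to the ground rules
located at $U'$, by replacing arguments. An output $z$ is a word iff $\pi z$ is,
since both hold iff $U'$ is empty or consists of one word.

\begin{lemma}\label{lem:fold}
Let $\pi\colon U'\to U$ be a fold.
\begin{enumerate}
\item It maps ground rules located at $U'$ to ground rules located at $U$. If
  $\pi$ is bijective, then so is this map.
\item Let $r$ be a ground rule with head $\pi\beta$. Suppose that $\beta$ is an
  inner atom of $U'$, or that $\beta$ is an atom of an output of $U'$ and $r$ is
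  located at $U$. Then $r$ is the image of a ground rule located at $U'$ with
  head $\beta$, in which each member of $U'$ is the value of a head variable.
\end{enumerate}
\end{lemma}
\begin{proof}
Folds respect the ranges of variables and, by (F3), inequalities. This gives the
first claim.

For the second, we first show that the head $A$ of the rule underlying $r$
contains all variables of $V$. If $\beta$ is an atom of an output, then $A$ has
form (F2) and we are done. If $\beta$ is inner, take two positions at which
$\beta$ has different nodes. Then $A$ has form (F1), with variables of $V$ at
both positions. If these were the same variable, it would be a word variable by
(F3), and $\pi$ would identify two words. So they differ, and $A$ contains all
of $V$.

Now match $A$ against $\beta$, and let the remaining data variables keep their
values. This is consistent, since only data and word variables are repeated in
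$A$ and $\pi$ is injective on words. The substitution respects ranges and
inequalities, and $\pi$ maps it to the substitution of $r$.
\end{proof}

%======================================================================
\section{A Depth Gap for Flat Programs}\label{sec:gap}

Theorem~\ref{thm:gap} follows from Lemmas~\ref{lem:tame}--\ref{lem:complete}
below, whose proofs are in the appendix. We first rebuild an answer set so that
its derivations follow a forest, apart from a few named nodes. We then describe
the result by a finite object that can be shortened and pumped.

\subsection{Taming an Answer Set}\label{sec:taming}

\begin{definition}\label{def:tame}
Let $N$ be a finite set of nodes, called \emph{names}. A ground rule is
\emph{tame} if each member of its location is a name or the value of a head
variable. The \emph{core} is the set of nodes that are subterms of names,
including the names themselves. An answer set is \emph{tame} if
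\begin{enumerate}[label=(T\arabic*)]
\item all of its rules $r_\alpha$ are tame, and
\item the scope of each core node has at most one member outside $N$.
\end{enumerate}
\end{definition}

Put $K=100M^5$ and $\ell=4M^3K$, and consider an answer set $I$. For a type
$\tau$ with at least $i\geq1$ atoms, the \emph{pool} of $(\tau,i)$ consists of
the $K$ nodes of type $\tau$ whose $i$-th atoms are earliest, or of all nodes of
type $\tau$ if there are fewer. Let $R$ be the union of the pools, so that
$|R|\leq MK$. A cell is \emph{thin} if at most one of its members is outside
$R$, and \emph{thick} otherwise.

A \emph{chain} is a sequence $x_0,\ldots,x_k$ of active nodes with
$x_i\in\scp(x_{i+1})$. Its \emph{steps} are the $k$ cells $\scp(x_{i+1})$. It
\emph{avoids} $R$ if no $x_i$ is in $R$.

\begin{lemma}\label{lem:tame}
For every answer set $I$ there is a tame answer set $I'$ with at most $5M^5K$
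names, which is finite if $I$ is. If $I$ has a chain that avoids $R$ and has $k$
steps, all thin, then $I'$ can be chosen to have an active name of depth greater
than $k$.
\end{lemma}

Intuitively, a node outside $R$ that helps to derive an atom can be replaced by
a pool node, which provides the same atoms earlier. There are two obstacles.
First, different atoms of a node may require different pool nodes. We therefore
copy a cell once for each atom that depends on it. Second, the pool nodes must
themselves be built as terms, which uses up cells that we need for the copies.
We show by counting that the nodes lose few cells in this way, apart from a
small set of exceptions. The same construction lets us repeat a thick step.

\begin{lemma}\label{lem:thick}
If an answer set $I$ has a chain that avoids $R$ and has at least $\ell$ thick
steps, then the depths of the answer sets of $P$ have no finite bound. If $I$ is
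finite, this also holds for the finite answer sets.
\end{lemma}

\subsection{Sketches of Answer Sets}\label{sec:sketch}

\begin{definition}\label{def:sketch}
A \emph{sketch} consists of finite sets $N\subseteq C\subseteq Q$ of
\emph{names}, \emph{core states}, and \emph{states}, and of the following data.
\begin{itemize}
\item A set of true global atoms, each with a \emph{phase} in $\mathbb N$.
\item A type for each state. Each atom in the type has a phase and is marked as
  born or served.
\item A \emph{tile} for each \emph{pattern}. A pattern $U$ is a multiset of at
  most $m$ states in which no core state is repeated. We treat it as a cell of
  distinct formal nodes, which are words if their types say so. The tile assigns
  a state to each output, such that exactly the words get types of words. It
  also selects the true inner atoms, and gives each true atom in $\At(U)$ a time
  in $\mathbb N$. The true atoms of members and outputs are those in their
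  types.
\end{itemize}
An atom is \emph{named} if it is global or belongs to a node whose state is a
name. A pattern is \emph{free} if at least two of its members are not names. An
atom is \emph{proven} in a tile if it is the head of a ground rule located at
the pattern whose negated atoms are false and whose positive body atoms are true
and earlier. Let $G$ be the graph on $Q$ with an edge from each member state to
each output state of every tile. We require the following.
\begin{enumerate}[label=(S\arabic*)]
\item Each tile satisfies all ground rules located at its pattern.
\item In each tile, times increase along the type of every member and output. If
  the pattern is not free, and $\beta$ is earlier than $\alpha$ for true atoms
  that are not inner, then the phase of $\beta$ is at most that of $\alpha$, and
  smaller if $\alpha$ is named.
\item In each tile, the true inner atoms and the born atoms of outputs are
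  proven. Each true global atom is proven in the tile of some pattern of names.
  Each served atom of a state $q$ is proven, as an atom of the member $q$, in
  the tile of some pattern that consists of $q$ and names.
\item Each core state is assigned to exactly one output of exactly one pattern.
  This pattern consists of core states and is not free. Moreover, $G$ is acyclic
  on $C$.
\item The following graph is acyclic. Its vertices are the pairs of a state in
  $Q\setminus N$ and an atom in its type. It has an edge from $(q,\alpha)$ to
  $(q',\beta)$ if some tile has $q$ as its only member outside $N$, and has an
  output with state $q'$ whose atom $\beta$ is earlier than the atom $\alpha$ of
  $q$.
\end{enumerate}
A state is \emph{active} if its type has an atom. The sketch is \emph{bounded}
if $G$ is acyclic on the active states.
\end{definition}

A sketch labels all nodes with states, from the bottom up, like a tree
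automaton. Phases exclude cyclic support through named atoms, and (S5) excludes
support that runs off to infinity.

\begin{lemma}\label{lem:sound}
Every sketch yields an answer set, which is finite if the sketch is bounded. If
$G$ has a path of $n$ active core states, then this answer set has depth at
least $n$.
\end{lemma}

\begin{lemma}\label{lem:complete}
One can compute a number $b\leq2^{m^{O(1)}}$ such that the following holds for
every tame answer set $I$ with at most $5M^5K$ names.
\begin{enumerate}
\item There is a sketch with at most $b$ states.
\item If $I$ has an active name of depth greater than $b$, then there are
  sketches in which $G$ has arbitrarily long paths of active core states.
\end{enumerate}
If $I$ is finite, all these sketches can be chosen to be bounded.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $d=(MK+1)(\ell(b+1)+1)$, and let $I$ be an answer set of depth greater than
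$d$. By Lemma~\ref{lem:safe}, $I$ has a chain of more than $d$ nodes. At most
$MK$ of them are in $R$, so some segment avoids $R$ and has at least $\ell(b+1)$
steps. If $\ell$ of these steps are thick, Lemma~\ref{lem:thick} applies.
Otherwise, more than $b$ consecutive steps are thin. Then Lemma~\ref{lem:tame}
gives a tame answer set with an active name of depth greater than $b$, and
Lemmas~\ref{lem:complete} and~\ref{lem:sound} give answer sets of depth at least
$n$ for every $n$. In both cases, the answer sets obtained are finite if $I$ is.
\end{proof}

%======================================================================
\section{The Complexity of Finite Groundability}\label{sec:complexity}

\begin{theorem}\label{thm:complexity}
For flat programs $P$, each of the following problems is
co\textsc{N2ExpTime}-complete. Each is co\textsc{NExpTime}-complete if the
arities of predicates and function symbols are bounded by a fixed $a\geq2$.
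\begin{enumerate}
\item Is $P$ inconsistent?
\item Is a given ground atom forbidden in $P$?
\item Is $P$ frugal?
\item Is $P$ non-proliferous?
\item Does $P$ have a finite valid grounding?
\end{enumerate}
\end{theorem}

So a grounder can first decide Problem~5, and then either report that no finite
valid grounding exists or return $\Ground_d(P)$. Alternatively, it can run
\textsf{GroundNotForbidden}~\cite{GCH}, whose oracle is Problem~2.

\subsection{An Upper Bound for Flat Programs}

\begin{proposition}\label{prop:decide}
Whether a flat program has an answer set, and whether it has a finite one, can
be decided in nondeterministic time $2^{m^{O(1)}}$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:tame}, \ref{lem:sound}, and~\ref{lem:complete}, there is an
answer set iff there is a sketch with at most $b$ states, and a finite answer
set iff there is a bounded such sketch. Only the order of phases, and of the
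times within a tile, matters, so these numbers can be kept small. There are at
most $(b+1)^m$ patterns, and $2^{m^{O(1)}}$ ground rules are located at each. So
we can guess the sketch and check it within the stated time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}, membership]
We reduce the complements of Problems 2--5 to Proposition~\ref{prop:decide}. We
add flat rules whose heads are empty or use new predicates of arity at most one.
By splitting~\cite{LT}, they act on each answer set of $P$ separately. In all
cases we add $\pr{act}(X_i)\la p(X_1,\ldots,X_k)$ for every predicate $p$ of $P$
and every $i$. So $\pr{act}$ holds for all active nodes and no other nodes.

\emph{Forbiddenness.} Consider an atom $p(t_1,\ldots,t_k)$ over the symbols of
$P$. For its constants $c$ add $\pr{is}_c(c)$. For its other subterms
$t=f(u_1,\ldots,u_j)$ add
$\pr{is}_t(f(X_1,\ldots,X_j))\la\pr{is}_{u_1}(X_1),\ldots,\pr{is}_{u_j}(X_j)$.
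Finally add $\la\neg\pr{goal}$ and
$\pr{goal}\la p(X_1,\ldots,X_k),\pr{is}_{t_1}(X_1),\ldots,\pr{is}_{t_k}(X_k)$.
The result is consistent iff the atom is not forbidden.

\emph{Frugality.} Link each active node to a deepest argument. By K\H{o}nig's
lemma, an answer set is infinite iff it has an infinite chain. So guess a
non-empty subset $\pr{up}$ of $\pr{act}$. Add
$\pr{has}(X_i)\la\pr{up}(f(X_1,\ldots,X_k))$ for all $f$ and $i$, and
$\la\pr{up}(X),\neg\pr{has}(X)$. The result is consistent iff $P$ is not frugal.

\emph{Problems 4 and 5.} Guess a number of $\lceil\log_2(d+2)\rceil$ bits for
each term in $\pr{act}$, with one predicate per bit. All other terms have the
number $0$. Require that some term has the number $d+1$, and that each term with
a number $n>0$ has an argument with the number $n-1$. Rules that compare the
bits of $f(X_1,\ldots,X_k)$ with those of $X_i$ are flat. An answer set of $P$
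has such a numbering iff its depth exceeds $d$. For the ``if'' direction, number
the terms of depth at most $d+1$ by their depth and the others by $0$. By
Theorem~\ref{thm:gap}, the extended program is consistent iff $P$ has no finite
valid grounding. It has a finite answer set iff $P$ has infinitely many finite
answer sets.

The new rules have size polynomial in $m$ and in the given atom, and do not
increase $a$. So the parameter $m$ of each extended program is still exponential
in the input size, and polynomial for fixed $a$.
\end{proof}

\subsection{A Lower Bound for Flat Programs}

The following rules guess an initial segment of the natural numbers.
\begin{equation}\label{eq:numbers}
\begin{aligned}
&\pr{num}(0). &&\pr{more}(X)\la\pr{num}(X),\neg\pr{last}(X).\\
&\pr{num}(s(X))\la\pr{more}(X).\quad &&\pr{last}(X)\la\pr{num}(X),\neg\pr{more}(X).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:transfer}
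For frugal programs, inconsistency reduces in polynomial time to each of
Problems 2--5. The reductions only add flat rules of arity at most one.
\end{lemma}
\begin{proof}
Add a copy of~\eqref{eq:numbers} with fresh predicates. This copy has infinitely
many finite answer sets and an infinite one. So the result is frugal, is
non-proliferous, has a finite valid grounding, and has $\pr{num}(0)$ as a
forbidden atom, each iff the given program is inconsistent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}, hardness]
Given tiles with horizontal and vertical incompatibilities, a corner tile, and
$n$ in unary, it is \textsc{NExpTime}-hard to decide whether a square of side
$2^n$ can be tiled. For side $2^{2^n}$ it is \textsc{N2ExpTime}-hard
(see~\cite{BGG}).

Let $J$ be an ordered set of bit positions: $n$ constants in the first case, and
the tuples in $\{0,1\}^n$ in the second. Its successor relation is defined by
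$O(n)$ rules with data variables. The word $u^j(r^i(0))$ stands for position
$(i,j)$ and stores $i$ and $j$ in atoms $\pr{bit}_1(\vec I,X)$ and
$\pr{bit}_2(\vec I,X)$ with $\vec I\in J$. Rules over $X$ and data variables
compute the incremented values. Rules over $X$ and $r(X)$, or $X$ and $u(X)$,
create the next position and set its bits, unless the counter overflows.

Each position guesses one tile, and $0$ gets the corner tile. Vertical
constraints concern $X$ and $u(X)$ and are flat. For horizontal constraints,
derive $\pr{far}(X,Y)$ if $X$ is in the last column or some bit shows that $Y$
is not its right neighbour. Then add
$\la\pr{tile}_t(X),\pr{tile}_{t'}(Y),\neg\pr{far}(X,Y)$ for each horizontally
incompatible pair $(t,t')$.

This program is flat and frugal, and it is consistent iff a tiling exists. In
the first case its arities are at most two. Now apply Lemma~\ref{lem:transfer}.
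\end{proof}

Without the tiles, this program has one answer set, of depth $2^{|J|+1}-2$. So
the bound $d$ must be doubly exponential in general, and exponential for bounded
arities.

%======================================================================
\section{Limits of Decidability}\label{sec:limits}

The tiling program of~\cite{GCH} shows that atoms like $p(s(X),Y)$ lead to
undecidability. We show that our other two restrictions are needed as well. In
both proofs we construct a frugal program, so by Lemma~\ref{lem:transfer} it
suffices to treat consistency.

\subsection{Comparing Branching Terms}

\begin{theorem}\label{thm:inequality}
Problems 1--5 are undecidable for programs that are flat except for one
constraint with an inequality between two term variables.
\end{theorem}
\begin{proof}
Given a finite set of tiles, two relations $\pr{HI}$ and $\pr{VI}$ on it, and
tiles $t_0$ and $t_1$, we ask for tiles $z_0,\ldots,z_{n-1}$ and a number
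$0<k<n$ such that $z_0=t_0$, $z_{n-1}=t_1$, no $(z_i,z_{i+1})$ is in $\pr{HI}$,
and no $(z_i,z_{i+k})$ is in $\pr{VI}$. This is undecidable by the usual
encoding of halting computations. The configurations are padded to length $k$
and concatenated, and separate tiles for the first configuration force $k$ to be
its length.

Use~\eqref{eq:numbers}, and require a last number $n$. Flat rules over $X$ and
$s(X)$ guess the tiles $z_i$, mark $k$, and check everything except $\pr{VI}$.

\emph{A list.} For $g\in\{c,d\}$, add the following rules, where $L$ and $L'$
are term variables.
\begin{align*}
&\pr{list}(\pr{nil}).\qquad
 \pr{list}(g(L,X))\la\pr{list}(L),\pr{num}(X),\neg\pr{out}(g(L,X)).\\
&\pr{out}(g(L,X))\la\pr{list}(L),\pr{num}(X),\neg\pr{list}(g(L,X)).\\
&\pr{ext}(L)\la\pr{list}(g(L,X)).\qquad
 \pr{top}(L)\la\pr{list}(L),\neg\pr{ext}(L).\\
&\pr{fin}(L)\la\pr{top}(L).\qquad \pr{fin}(L)\la\pr{fin}(g(L,X)).\qquad
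 \la\pr{list}(L),\neg\pr{fin}(L).\\
&\pr{occ}_g(X)\la\pr{list}(g(L,X)).\qquad \la\pr{num}(X),\neg\pr{occ}_g(X).\\
&\la\pr{top}(L),\pr{top}(L'),L\neq L'.
\end{align*}
Every list has a maximal extension, and there is only one maximal list. So
$\pr{list}$ holds for the prefixes of one finite list. Each \emph{item} $c_i$ or
$d_i$ with $0\leq i\leq n$ occurs in it, possibly several times. Let $\prec$
order the items by first occurrence.

\emph{A monotonicity test.} Let $e$ be a partial injection on items. Two tokens
walk along the list, by the following rules for $j\in\{1,2\}$ and $g\in\{c,d\}$.
\begin{align*}
&\pr{at}_j(\pr{nil}).\qquad
 \pr{req}_{j,g}(X)\la\pr{at}_j(L),\pr{list}(g(L,X)).\qquad
 \la\pr{top}(L),\neg\pr{at}_j(L).\\
&\pr{at}_j(g(L,X))\la\pr{at}_j(L),\pr{list}(g(L,X)),\pr{ok}_{j,g}(X).
\end{align*}
Thus a token requests the next item and passes it once it is $\pr{ok}$. An item
$x$ is $\pr{ok}$ for token~1 if $e(x)$ is undefined or has been requested by
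token~2. The same holds for token~2 with $e^{-1}$ and token~1. For the maps $e$
below, this takes flat rules over $X$ and $s(X)$.

We claim that both tokens reach the end iff $e$ preserves $\prec$. Suppose that
$x\prec x'$ and $e(x')\prec e(x)$. Before token~1 requests $x'$, it must pass
$x$, so token~2 must request $e(x)$. For this, token~2 must pass $e(x')$, so
token~1 must request $x'$. Hence that request is never derived. Conversely,
suppose that token~1 is stuck at $x$; the other case is symmetric. Then token~2
never requests $e(x)$, so it is stuck at some $e(x')\prec e(x)$. Token~1 has not
requested $x'$, so $x\prec x'$, and $e$ does not preserve $\prec$.

\emph{The reduction.} We require the following, with a fresh copy of the test
for each map.
\begin{enumerate}
\item $c_k\prec d_0\prec c_{k+1}$. Flat rules check this by recording which of
  the three items each prefix contains.
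\item The map with $c_i\mapsto c_{i+1}$ and $d_i\mapsto d_{i+1}$ for $i<n$
  preserves $\prec$.
\item For each $(t,t')\in\pr{VI}$, the map with $d_i\mapsto d_i$ for $z_i=t$,
  and $c_j\mapsto c_{j+1}$ for $z_j=t'$, preserves $\prec$.
\end{enumerate}
Items 1 and 2 give $c_{i+k}\prec d_i\prec c_{i+k+1}$ whenever $i+k<n$. Item~3
then excludes $(z_i,z_{i+k})\in\pr{VI}$. Conversely, given a solution, list the
items by increasing value, where $c_j$ has value $j$ and $d_i$ has value
$i+k+\frac12$. Items 1 and 2 hold. A map in Item~3 can only reverse a pair
$c_{i+k}\prec d_i$, and no such pair is in its domain. So the program is
consistent iff a solution exists.
\end{proof}

\subsection{Disjunction}

\begin{proposition}\label{prop:disjunction}
Problems 1--5 are undecidable if flat rules may have disjunctive heads, under
the usual minimal model semantics, even with a single unary function symbol.
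\end{proposition}
\begin{proof}
It is undecidable whether some finite square has a tiling with a given corner
tile that also uses a second given tile. Guess a last number
with~\eqref{eq:numbers}, and guess one atom $\pr{tile}_t(X,Y)$ for each pair of
numbers. Flat rules check the two given tiles. We check the incompatibilities by
saturation~\cite{EG}. For a horizontally incompatible pair $(t,t')$, take fresh
predicates and add
\begin{align*}
&p(X)\vee\bar p(X)\la\pr{num}(X).\qquad q(X)\vee\bar q(X)\la\pr{num}(X).\\
&p'(s(X))\la p(X),\pr{more}(X).\qquad \pr{sat}\la p(X),\pr{last}(X).\qquad
 \la\neg\pr{sat}.\\
&\pr{sat}\la p(X),q(Y),\neg\pr{tile}_t(X,Y).\qquad
 \pr{sat}\la p'(X),q(Y),\neg\pr{tile}_{t'}(X,Y).
\end{align*}
Also derive $\pr{sat}$ if $\bar p$ or $\bar q$ holds for all numbers, by
recursion along $s$. Finally, let $\pr{sat}$ imply each fresh unary predicate on
all numbers. An answer set must contain $\pr{sat}$ and all these atoms. The
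reduct has a smaller model iff there are non-empty choices for $p$ and $q$ that
avoid $\pr{sat}$. This holds iff $t'$ occurs directly to the right of $t$.
Vertical pairs are treated symmetrically.
\end{proof}

%======================================================================
\section{Conclusion}

For flat programs, the depth bound that users supply by hand can be computed, or
shown not to exist. The test is exact, so it accounts for programs that stay
finite only because of negation and constraints. Frugality, non-proliferation,
and forbiddenness, which have different degrees of undecidability in general,
all have the same complexity as inconsistency on this class. The class cannot be
extended by comparisons of branching terms or by disjunction without losing
decidability.

\paragraph{Future Research Directions and Outlook.}
Our bound $d$ is far too large to be used directly. A practical system would
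raise the depth step by step and search for a sketch that proves further steps
to be necessary. We also leave open whether decidability survives a built-in
order on words, or atoms like $r(X,f(X))$ alongside rules that relate all pairs
of terms.

%======================================================================
%======================================================================
\appendix
\section{Proofs for Section~\ref{sec:taming}}

Fix an answer set $I$ and a set $Z$ of at most $4M^4K$ active nodes. We describe
one construction, and obtain Lemmas~\ref{lem:tame} and~\ref{lem:thick} from
different choices of $Z$. Types and times refer to $I$ throughout. Note that
$4\leq m\leq M$.

\subsection{Reserving Cells}

For a set $H\supseteq R$ of at most $2MK$ active nodes, define the following.
\begin{itemize}
\item $\mathcal S$ is the set of locations of the rules $r_\alpha$, where
  $\alpha$ is a true global atom or a served atom of a node in $H$.
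\item $N=H\cup Z\cup\bigcup\mathcal S$.
\item $T$ is the least superset of $N$ that includes $\scp(z)$ whenever $z\in T$
  and $\scp(z)$ is thin.
\end{itemize}
A cell is \emph{reserved} if it is in $\mathcal S$ or is the scope of a node in
$T$. The set $T$ is finite, and its nodes are active by Lemma~\ref{lem:safe}. We
have $|\mathcal S|\leq3M^2K$ and $|N|\leq5M^4K$.

Let $p$ be the partial function on $T$ that maps $z$ to the member of $\scp(z)$
outside $R$, if there is exactly one. Every node of $T\setminus N$ is in the
image of $p$. Therefore
\begin{equation}\label{eq:count}
|T\setminus\mathrm{dom}\,p|\leq|N|
\qquad\text{and}\qquad
\sum_{x\in\mathrm{im}\,p}\bigl(|p^{-1}(x)|-1\bigr)\leq|N|.
\end{equation}
For $x\notin R$, let $\deg(x)$ be the number of thin reserved cells that contain
$x$. A thin cell contains at most one such $x$, so
\[
\sum_{x\notin R}\max(\deg(x)-1,0)\leq|N|+|\mathcal S|\leq6M^4K.
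\]
Start with $H=R$, and add nodes $x\notin H$ with $\deg(x)>K/2$ one at a time.
Degrees do not decrease when $H$ grows. After $MK$ additions, the above sum
would be at least $MK\cdot K/2>6M^4K$. So the process stops earlier. We fix the
resulting $H$, for which $\deg(x)\leq K/2$ holds for all $x\notin H$.

\subsection{Redirecting Cells}

Let $U$ be a cell whose members all have an atom before $t$, and let
$Y\subseteq U\setminus R$. A \emph{$t$-substitute for $Y$ in $U$} is a cell $W$
with a type-preserving bijection $\rho\colon W\to U$ such that $\rho$ fixes
$U\setminus Y$, the set $\rho^{-1}(Y)$ is contained in $R$, and each $v\in W$
has at least as many atoms before $t$ as $\rho(v)$.

If $y\in Y$ has type $\tau$ and exactly $i$ atoms before $t$, then the pool of
$(\tau,i)$ has $K$ nodes, each with at least $i$ atoms before $t$. Replacing the
members of $Y$ one by one, we have at least $K-m$ choices each time. So at least
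$K-m$ cells are substitutes if $|Y|\geq1$, and at least $(K-m)^2/2\geq K^2/8$ if
$|Y|\geq2$.

We choose pairwise distinct \emph{redirected} cells $W$, each with a
type-preserving bijection $\rho_W$ onto a thick cell.
\begin{enumerate}[label=(\alph*)]
\item For each $x\notin H$ and each atom $\alpha$ of $x$ that is served at a
  thick cell $U$, choose a $\varphi(\alpha)$-substitute for
  $U\setminus(R\cup\{x\})$ in $U$. It must not be reserved, and no atom of $x$
  may be served at it. Call $x$ its \emph{owner}. The cell is thin, and $x$ is
  its only member outside $R$, so choices for different owners cannot clash. A
  choice exists since $K-m>K/2+2m$.
\item For each $z\in T$ with thick scope $U$ and each true atom $\alpha$ of $z$,
  choose a $\varphi(\alpha)$-substitute for $U\setminus R$ in $U$ that is not
  reserved. This cell is contained in $R$. By~\eqref{eq:count}, we make at most
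  $m|N|\leq5M^5K$ choices, and at most $|\mathcal S|+|N|\leq6M^4K$ reserved
  cells are contained in $R$. A choice exists since $K^2/8>5M^5K+6M^4K$.
\item Optionally, choose one thick cell outside $\mathcal S$, with any
  type-preserving bijection onto a thick cell.
\end{enumerate}
The following cells are therefore not redirected: the thin reserved cells, the
cells in $\mathcal S$, and the thin cells at which an atom of a node outside $H$
is served.

\subsection{Building the New Answer Set}

\paragraph{Copies.}
For each true atom $\alpha$ of a node $z\in T$ we define a node $[\alpha]$, a
\emph{copy} of $z$, by recursion on $t=\varphi(\alpha)$. If $v\in T$ has an atom
before $t$, write $v[t]$ for $[\beta]$, where $\beta$ is the last such atom. Let
$(W,\rho)$ be $(\scp(z),\mathrm{id})$ if $\scp(z)$ is thin, and the choice for
$\alpha$ in (b) otherwise. Each $v\in W$ is in $T$ and has an atom before $t$.
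Obtain $[\alpha]$ from $z$ by replacing each argument $\rho(v)$ by $v[t]$.

Let $N'$ be the set of all copies of nodes in $N$. Then $|N'|\leq5M^5K$. Every
node that is a subterm of a copy is a copy. Since $W$ is thin in both cases and
$R\subseteq N$, condition (T2) holds for the names $N'$.

\paragraph{The interpretation.}
Let $D$ be any upper bound on the depths of the finitely many copies. By
recursion on depth, we define a map $h$ on nodes and a fold $\pi_{U'}$ for every
cell $U'$. Let $W=h(U')$.
\begin{itemize}
\item Suppose that $W$ is redirected, and that each $u\in U'$ has depth at most
  $D$ or is mapped by $h$ to the owner of $W$. Then put $\pi_{U'}=\rho_W\circ h$.
\item Otherwise, let $\pi_{U'}$ be the restriction of $h$ to $U'$.
\end{itemize}
For each output $z'$ of $U'$, put $h(z')=\pi_{U'}(z')$. Redirected cells have at
least two members. So, by induction, $h$ is the identity on words and maps
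non-words to non-words, and each $\pi_{U'}$ is a fold.

Let $I_D$ contain $\beta\in\At(U')$ iff $\pi_{U'}\beta\in I$. This does not
depend on $U'$, since $\pi_{U'}(u)$ and $h(u)$ have the same type for every
member and output $u$ of $U'$. By Lemma~\ref{lem:fold}(1), $I_D$ is a model of
$\Ground(P)$.

By induction on time, $h([\alpha])=z$ for each true atom $\alpha$ of $z\in T$.
Indeed, $h$ maps the scope of $[\alpha]$ bijectively onto the cell $W$ used in
its definition. Either $W$ is thin and reserved, and thus not redirected, or it
is redirected by (b) and the depth condition holds. In both cases the fold maps
$v[t]$ to $\rho(v)$.

By induction on depth, $\dep(x')\leq D+\dep(h(x'))$ for all nodes $x'$. Indeed,
each $u\in U'$ has depth at most $D$ or satisfies $\pi_{U'}(u)=h(u)$. So $I_D$
is finite if $I$ is.

\begin{lemma}\label{lem:stable}
$I_D$ is a tame answer set with names $N'$.
\end{lemma}
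\begin{proof}
Let $\Gamma$ be the least set that contains the head of every tame ground rule
whose positive body is in $\Gamma$ and whose negated atoms are not in $I_D$. As
$I_D$ is a model, $\Gamma\subseteq I_D$. It remains to show
$I_D\subseteq\Gamma$.

The \emph{date} in $U'$ of a true atom $\beta\in\At(U')$ is
$\varphi(\pi_{U'}\beta)$. Call $U'$ \emph{$t$-ready} if $\Gamma$ contains all
true atoms of its members that have date less than $t$. We prove two claims by
induction on $t$.
\begin{enumerate}[label=(\Alph*)]
\item If $v\in T$ has an atom before $t$, then $\Gamma$ contains the atoms of
  $v[t]$ that correspond to the atoms of $v$ before $t$.
\item If $U'$ is $t$-ready, then $\Gamma$ contains each true atom in $\At(U')$
  that has date at most $t$ and is not an atom of a member.
\end{enumerate}

For (A), let $v[t]=[\beta]$ and $t'=\varphi(\beta)<t$. The scope of $[\beta]$
consists of nodes $u[t']$, which its fold maps to $\rho(u)$. Each $u$ has at
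least as many atoms before $t'$ as $\rho(u)$. So the scope is $t'$-ready by (A)
for $t'$, and the claim follows from (B) for $t'$.

For (B), first note that readiness and the induction hypothesis give:
\begin{itemize}
\item[$(\dagger)$] in every $t$-ready cell, all true atoms with date less than
  $t$ are in $\Gamma$.
\end{itemize}
Let $\beta$ be as in (B), with date exactly $t$, and let
$\alpha=\pi_{U'}\beta$. By $(\dagger)$, it suffices to lift $r_\alpha$ to a tame
rule with head $\beta$ located at some $t$-ready cell. If $\beta$ is inner, or
is an atom of an output and $\alpha$ is born, then Lemma~\ref{lem:fold}(2) gives
such a rule located at $U'$.

Suppose that $\beta$ is an atom of an output $x'$ and that $\alpha$ is served at
$U$. Put $x=h(x')$. Let $(W,\rho)$ be the choice for $\alpha$ in (a) if there is
one, and $(U,\mathrm{id})$ otherwise. In the latter case $x\in H$ or $U$ is
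thin, so $U$ is not redirected. In both cases, each $v\in W\setminus\{x\}$ is in
$N$ and has an atom before $t$. Put
\[
U''=\{x'\}\cup\{v[t]\mid v\in W\setminus\{x\}\}.
\]
Then $\pi_{U''}=\rho\circ h$ is a bijection onto $U$ that maps $x'$ to $x$. The
atoms of $x'$ have the same dates in $U''$ as in $U'$. So $U''$ is $t$-ready, by
$(\dagger)$ for $U'$ and by (A) for the other members. By
Lemma~\ref{lem:fold}(1), $r_\alpha$ lifts to a rule located at $U''$ with head
$\beta$. This rule is tame, as $U''\setminus\{x'\}\subseteq N'$.

If $\beta$ is global, then $r_\alpha$ is located at some $U\in\mathcal S$, and
the same argument works with $U''=\{v[t]\mid v\in U\}$. This proves (B).

By (B) and induction on depth, all true atoms of all nodes are in $\Gamma$. So
every cell is $t$-ready for every $t$, and (B) gives $I_D\subseteq\Gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tame}}

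Omit (c) and take $I'=I_D$. For the first claim, use $Z=\emptyset$. Given a
chain $x_0,\ldots,x_k$ with thin steps, use $Z=\{x_k\}$. Then all $x_i$ are in
$T$, and each copy of $x_{i+1}$ has a copy of $x_i$ as an argument. So any copy
of $x_k$ is an active name of depth greater than $k$. \qed

\subsection{Proof of Lemma~\ref{lem:thick}}

Let $x_0,\ldots,x_k$ be the chain, with steps $U_i=\scp(x_{i+1})$. Shorten it so
that exactly $\ell$ steps are thick, including the last one. Let $Z$ be the
union of the thick steps, so $|Z|\leq4M^4K$. By downward induction on $i$, every
$U_i$ is contained in $T$, and the thin steps are reserved.

Among the $\ell$ indices $i$ of thick steps, at least $4M^2K>|\mathcal S|+1$
have nodes $x_i$ of the same type. Let $i$ be the least of these. For the other
such indices $j$, the cells $(U_i\setminus\{x_i\})\cup\{x_j\}$ are thick and
pairwise distinct. So one of them, say $W$, is not in $\mathcal S$. Redirect $W$
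in (c), by the bijection onto $U_i$ that maps $x_j$ to $x_i$ and fixes the other
members. None of $U_i,\ldots,U_{j-1}$ is redirected: the thin ones are reserved,
and the thick ones differ from $W$ since they do not contain $x_j$.

Let $y$ be a node of depth at most $D$ with $h(y)=x_j$, for example a copy of
$x_j$. Form a cell from $y$ and one copy of each other member of $U_i$. Its fold
is a bijection onto $U_i$, so it has an output that $h$ maps to $x_{i+1}$.
Combine this output with copies of the other members of $U_{i+1}$, and continue
in this way up to $U_{j-1}$. We obtain a node deeper than $y$ that $h$ again
maps to $x_j$. By repetition, $I_D$ has an active node of depth greater than
$D$. Since $D$ can be arbitrarily large, and $I_D$ is finite if $I$ is, the
lemma follows. \qed

%======================================================================
\section{Proofs for Section~\ref{sec:sketch}}

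\subsection{Proof of Lemma~\ref{lem:sound}}

We assign states to all nodes by recursion on depth. Identify a cell with the
pattern of the states of its members, and give its outputs the states that the
tile prescribes. By (S4) and induction, no core state is assigned twice, so each
cell does match a pattern. Since $G$ is acyclic on $C$, each core state is
assigned exactly once. Call a node \emph{unnamed} if its state is not a name.

Let $I$ consist of the atoms that are true in the tiles of the cells. By (S1),
$I$ is a model. By (S3), we can choose for each $\alpha\in I$ a cell $c(\alpha)$
and a rule that proves $\alpha$ in the tile of $c(\alpha)$. Draw an arrow from
$\alpha$ to each positive body atom of this rule. To see that $I$ is an answer
set, it suffices to show that there is no infinite path of arrows. Suppose that
there is one.

\paragraph{Reduction to one tree.}
Consider the following forest, whose vertices are the cells and the unnamed
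nodes. Each unnamed node is attached to its scope. Each cell with exactly one
unnamed member is attached to this member. The roots are the free cells and the
cells without unnamed members. Call a tree \emph{anchored} if its root is of the
second kind. An anchored tree contains no free cell. As $N$ is finite, each
vertex has finitely many neighbours.

If $\alpha$ is named, then $c(\alpha)$ lies in an anchored tree, by (S3) and
(S4). If $\alpha$ is an atom of an unnamed node, then $c(\alpha)$ is adjacent to
that node. If $\alpha$ is inner, then $c(\alpha)$ is its scope. So for each
arrow from $\alpha$ to $\beta$, one of the following holds:
\begin{itemize}
\item $\beta$ is named;
\item $c(\alpha)$ and $c(\beta)$ lie in the same tree;
\item $c(\alpha)$ is free, and $\beta$ is an atom of one of its unnamed members.
\end{itemize}
In the last case, the root of the tree of $c(\beta)$ is less deep than
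$c(\alpha)$, where a cell is as deep as its deepest member.

Consecutive inner atoms on the path belong to the same cell and have decreasing
times. Deleting the inner atoms thus leaves an infinite sequence in which each
\emph{move} goes from an atom to an earlier atom of the same tile. After its
first named atom, if any, the path only uses anchored trees. By (S2), phases
then never increase, and they drop after each named atom. So there are finitely
many named atoms on the path. After the last one, the path changes trees only
finitely often. Hence a tail of the sequence consists of atoms of unnamed nodes
in one tree, and each move takes place in a cell adjacent to both of its nodes.

\paragraph{Paths within a tree.}
Two consecutive moves in the same cell can be merged into one. By (S2), a move
between two atoms of the same node is a move in every adjacent cell, so it can
be merged with a neighbouring move. Thus every segment of the tail reduces to a
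single move or to a walk without backtracking. In a tree, such a walk is the
unique simple path between its ends.

In particular, a segment that returns to the same node reduces to a single move,
and so ends in an earlier atom of this node. Hence each node is visited at most
$m$ times, and infinitely many nodes are visited. By K\H{o}nig's lemma, the
visited part of the tree contains a ray that starts at the first node of the
tail. From some point on, this ray leads away from the root, through nodes
$x_0,x_1,\ldots$ such that $x_i$ is the only unnamed member of $\scp(x_{i+1})$.
The segment from the first visit of $x_i$ to the first visit of $x_{i+1}$
reduces to a single move in $\scp(x_{i+1})$. This gives an infinite path in the
finite graph of (S5), a contradiction.

\paragraph{Depth.}
An active node of depth $n$ ends a chain of $n$ nodes, by Lemma~\ref{lem:safe}.
Their states form a path of active states in $G$. So $I$ is finite if the sketch
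is bounded. Conversely, by (S4), a path of $n$ active core states in $G$ labels
a chain of $n$ nodes. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

Let $I$ be tame with names $N$. For each type that fewer than $m$ nodes outside
$N$ have, add to $N$ those of them that are words or core nodes. This adds at
most $M$ names and preserves (T1). It preserves (T2) as well, since all new core
nodes are words. Let $C$ be the resulting core, and call the nodes outside $N$
\emph{unnamed}. We now have:
\begin{enumerate}[label=(T\arabic*),start=3]
\item if an unnamed node is a word or a core node, then at least $m$ unnamed
  nodes have its type.
\end{enumerate}

\paragraph{Profiles.}
The \emph{phase} of $\alpha\in I$ is the number of true global atoms and true
atoms of names whose time is at most $\varphi(\alpha)$. If $y$ is the only
unnamed member of $\scp(x)$, then $y$ is the \emph{parent} of $x$, and $x$ is a
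\emph{child} of $y$.

We give each unnamed node $x$ a \emph{deadline} $\delta(x)$, by recursion on
depth. If $x$ has a parent $y$ and an atom before $\delta(y)$, then $x$
\emph{waits}, and $\delta(x)=\delta(y)$. Otherwise, $\delta(x)$ is any number
greater than the times of all true atoms of $x$. The atoms of $x$ before
$\delta(x)$ are \emph{urgent}. The \emph{rank} of $x$ is the greatest length of
a sequence that starts at $x$ and repeatedly passes to a waiting unnamed child.
It is finite, as only finitely many atoms are before $\delta(x)$.

The \emph{profile} of an unnamed node records its type, whether it waits, and,
for each true atom, its phase, whether it is served, and whether it is urgent.
With $n=5M^5K+M\geq|N|$, there are at most $S=2M\,(4(m(n+1)+1))^m$ profiles. Put
$b=2n(S+1)+S$. Then $b\leq2^{m^{O(1)}}$.

\paragraph{The tiles.}
The states are the core nodes and the profiles of non-core nodes. Each state $q$
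gets a \emph{representative} $g(q)$, from which it takes its type, phases, and
marks. A core node represents itself. A profile is represented by a non-core
node with this profile. If $I$ is infinite, we choose one of minimal rank. If
$I$ is finite and the profile is active, we choose one of maximal depth. Global
atoms and their phases are as in $I$. Below we will also add core states that
duplicate unnamed core nodes, with the original as representative. The following
definition covers these too.

For a pattern $U'$ we define a fold $\pi$ onto a cell. Map each member with
state $q$ to $g(q)$. If several members are mapped to the same word or core
node, keep one of them there. Move the others to distinct unnamed nodes of the
same type that are not otherwise used, which is possible by (T3). If $U'$ is not
free, no member is moved and $\pi$ is a bijection. If $U'$ is free, then
$\pi(U')$ has two unnamed members or a non-core member. In that case all its
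outputs are non-core, by (T2) and since $C$ is closed under subterms.

In the tile of $U'$, an atom $\beta$ is true iff $\pi\beta\in I$, and its time
is $\varphi(\pi\beta)$. An output $z$ gets the state $\pi z$ if this is a core
node, and the profile of $\pi z$ otherwise.

Conditions (S1) and (S2) follow from Lemma~\ref{lem:fold}(1) and the definition
of phases. Inner and born atoms are proven by Lemma~\ref{lem:fold}(2). By (T1),
the rule for a global atom is located at a set of names, and a served atom of
$g(q)$ is served at a cell that consists of $g(q)$ and names. These rules lift
by Lemma~\ref{lem:fold}(1), which gives (S3). Note that (S1)--(S3) remain true
if the state of an output is changed from an unnamed core state to another one
with the same profile. Finally, (S4) holds by (T2), as depth increases along the
edges of $G$ within $C$.

\paragraph{Acyclicity.}
No edge of $G$ leads from a non-core state to a core state. So any cycle of $G$
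consists of non-core states.

Suppose that $I$ is finite, and consider an edge of $G$ between active non-core
states $q$ and $q'$. It stems from a cell that contains $g(q)$ and has a
non-core output with profile $q'$. This output is deeper than $g(q)$, and
$g(q')$ is at least as deep as the output. So $G$ is acyclic on active states.
This implies (S5), and the sketch is bounded.

Suppose that $I$ is infinite. A cycle in the graph of (S5) projects to a cycle
of $G$, so its states are non-core. Each of its edges, from $(q,\alpha)$ to
$(q',\beta)$, stems from a child $x$ of $g(q)$ with profile $q'$. If $q'$ waits,
then the rank of $g(q')$ is at most that of $x$, and hence less than that of
$g(q)$. So some state on the cycle does not wait, and all atoms of this state
are urgent. But if $\alpha$ is urgent, then $x$ waits and $\beta$ is urgent.
Following the cycle from that state, we find that all of its states wait, a
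contradiction. So (S5) holds.

\paragraph{Changing the core.}
By (T2), each unnamed core node has a child in $C$. Call it \emph{plain} if it
has exactly one. The parent relation makes $C$ a forest whose leaves are names.
So at most $2n$ core nodes are not plain. Each maximal path of plain nodes is
followed by its own non-plain node, so there are at most $2n$ such paths.

Let $x_1,\ldots,x_k$ be such a path, and let $x_i$ and $x_j$ with $i<j$ have the
same profile. We can \emph{cut} the path by deleting the states
$x_i,\ldots,x_{j-1}$. We can \emph{pump} it by inserting any number of
duplicates of the block $x_i,\ldots,x_{j-1}$ directly before $x_j$. In both
cases we reassign outputs along the new sequence. The output that had state
$x_1$ gets the first state of the sequence. For each state of the sequence but
the last, the unique core output among the tiles of this state and names gets
the next state.

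Each reassignment preserves the profile, so (S1)--(S3) still hold, and the same
operations can be applied to the new sequence. Each core state is still assigned
exactly once. Moreover, $G$ stays acyclic on the core: cutting respects the
order by depth, and duplicates can be inserted into this order just below the
depth of $x_j$. So (S4) holds. The above proofs of (S5) and of boundedness apply
unchanged.

Cut until no profile is repeated on any of the paths. This leaves at most
$2n(S+1)+S=b$ states and proves the first claim. For the second claim, an active
name of depth greater than $b$ ends a chain of more than $b$ active core nodes.
At most $2n$ of them are not plain, so more than $S$ consecutive ones are plain.
Two of these have the same profile. Pumping between them gives arbitrarily long
paths of active core states. \qed

\end{document}
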